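# VERTEX PACKING POLYHEDRA ARE UNIVERSAL OR NEARLY LOCAL

Claude

*Autonomous unpublished manuscript*

Let $\mathcal B_G$ be the vertex packing polyhedron of a graph $G$ on $n\ge4$ vertices, and let $\mathcal N_G$ be its relaxation by the facets due to closed neighborhoods of single vertices. We show that if $G$ has no induced subdivision of a fixed graph with prescribed path parities, then $\mathcal N_G\subseteq(\log n)^c\,\mathcal B_G$, where $c$ depends only on what is excluded. Hence, in any hereditary class of graphs, either such an inclusion holds or every vertex packing polyhedron occurs as a face. In particular, if all facets of $\mathcal B_G$ have 0–1 coefficients, then the clique constraints describe $\mathcal B_G$ within a factor $(\log n)^c$, with $c$ absolute. For these graphs a randomized polynomial algorithm finds a packing whose expected weight is within a polylogarithmic factor of the optimum.

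## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n\ge4$ vertices. A *packing* (stable set) is a set of pairwise nonadjacent vertices, and $\mathcal B_G$ is the convex hull of the incidence vectors of packings. We write $G_S$ for the subgraph induced by $S$, $N[v]$ for the set consisting of $v$ and its neighbors, and $x|_S$ for the vector that agrees with $x$ on $S$ and vanishes elsewhere. The stability, clique and chromatic numbers are $\alpha,\omega,\chi$, and $\log$ has base 2. We compare $\mathcal B_G$ with the polyhedra

$$\mathcal Q_G=\{x\ge0:\ \textstyle\sum_{v\in K}x_v\le1\text{ for every clique }K\},$$

$$\mathcal N_G=\{x\ge0:\ x|_{N[v]}\in\mathcal B_G\text{ for every }v\in V\}.$$

Clearly $\mathcal B_G\subseteq\mathcal N_G\subseteq\mathcal Q_G$. Since $\mathcal B_G=\mathcal Q_G$ exactly when $G$ is perfect [3], we have $\mathcal N_G=\mathcal Q_G$ whenever all neighborhoods are perfect.

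Nemhauser and Trotter [12] showed that a facet due to an induced subgraph can be lifted, one vertex at a time, to a facet of $\mathcal B_G$. This reduces the description of $\mathcal B_G$ to the search for the subgraphs that produce facets. Their first family of facets consists of the *rank* facets $\sum_{v\in S}x_v\le\alpha(G_S)$. Graphs that need no other nontrivial facets are called *rank-perfect*. They include perfect graphs, line graphs and h-perfect graphs.

The least $t$ with $\mathcal Q_G\subseteq t\mathcal B_G$ is the *imperfection ratio* of Gerke and McDiarmid [6]. Constant bounds are known for several rank-perfect classes whose facets have been listed explicitly; for example, the bound is $3/2$ when the facets come from antiwebs [4]. For h-perfect graphs even $\chi-\omega$ is bounded [1]. We know of no earlier subpolynomial bound on the imperfection ratio of rank-perfect graphs in general.

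We obtain such a bound from a theorem that requires no list of facets. A *pattern* consists of a graph $H$, a parity for each edge of $H$, and an integer $\ell$. The graph $G$ *contains* the pattern if some induced subgraph of $G$ arises from $H$ by replacing each edge with a path of the prescribed parity and of length at least $\ell$. Otherwise $G$ *omits* it. Theorem 4.3 states that every graph omitting a fixed pattern satisfies

$$\mathcal N_G\subseteq(\log n)^c\,\mathcal B_G,\tag{1}$$

where $c$ depends only on the pattern.

The closest earlier result is that of Nguyen, Scott and Seymour [13]: a graph with no induced subdivision of $K_t$ has a packing of size $n/\operatorname{polylog}n$. Separator theorems give related bounds for string graphs [5] and for graphs with an excluded induced minor [9]. The inclusion (1) differs in two respects. It assumes no bound on the clique number, and it excludes only one choice of parities. Both are essential here, since rank-perfect graphs include all complete graphs and all bipartite graphs.

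Section 2 gives rules for rounding a point of $\mathcal N_G$. In Section 3 we find stars and odd paths in sets where rounding fails, and in Section 4 we assemble them into subdivisions. Section 5 draws the consequences for facets and for computation.

## 2. Rounding points of $\mathcal N_G$

In Sections 2–4 we fix $x\in\mathcal N_G$ and put $\Lambda=\lceil\log n\rceil$. Since $\Lambda\ge2$, constant factors can be absorbed into powers of $\Lambda$. For $U\subseteq V$ define

$$\mu(U)=\min\{t\ge0:\ x|_U\in t\mathcal B_G\}.$$

Thus $\mu(U)\le t$ if and only if some random packing contains each $v\in U$ with probability at least $x_v/t$.

The members of a partition are its *classes*. When a set has several partitions, the classes of their common refinement are its *cells*.

**Proposition 2.1.**

(i) *The function $\mu$ is monotone and subadditive, and $\mu(N[v])\le1$ for all $v$.*

(ii) *The value $\mu(U)$ is the maximum of $\mu$ over the components of $G_U$.*

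(iii) *If a random set $U'\subseteq U$ contains each vertex of $U$ with probability at least $p$, then some outcome has $\mu(U')\ge p\,\mu(U)$.*

(iv) *Suppose $U$ has $q$ partitions, all of whose classes satisfy $\mu\le1$. Suppose that each edge of $G_U$ lies within a class, and that no packing within a class meets more than $K$ cells. Then $\mu(U)\le4qK$.*

**Proof.** Parts (i)–(iii) follow from the description of $\mu$ by random packings.

For (iv), let $X$ be a class and let $P\subseteq X$ be a random packing with mean $x|_X$. Each cell $C\subseteq X$ has $\mu(C)\le\Pr(P\cap C\ne\emptyset)$, so $\sum_{C\subseteq X}\mu(C)\le K$.

Select each cell $C$ independently with probability $\mu(C)/(2qK)$. Retain it if no other selected cell shares a class with it. Then $C$ is retained with probability at least $\mu(C)/(4qK)$, and no edge joins two retained cells. In each retained cell draw a packing with mean $x|_C/\mu(C)$, and take the union.

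We apply (iii) to three standard random constructions.¹

**Proposition 2.2.** *Let $U\subseteq V$ be nonempty.*

(i) *Suppose $U$ is partitioned, and each $z\in U$ has a set $\Gamma(z)$ of at most $g$ classes other than its own, where $g\ge1$. Then there is $U'\subseteq U$ with $\mu(U')\ge\mu(U)/(4g)$ such that, for $z\in U'$, no class in $\Gamma(z)$ meets $U'$.*

(ii) *Suppose each vertex of $U$ has a neighbor in a set $A$ disjoint from $U$. Then there are $A'\subseteq A$ and $U'\subseteq U$ with $\mu(U')\ge\mu(U)/(6\Lambda)$ such that each vertex of $U'$ has exactly one neighbor in $A'$.*

(iii) *There are $r\in U$, $s\le2\Lambda$ and $U'\subseteq U$ with $\mu(U')\ge\mu(U)/6$ such that all vertices of $U'$ are at distance exactly $s$ from $r$ in $G_U$.*

**Proof.** (i) Select each class independently with probability $1/(2g)$. Keep $z$ if its class is selected and no class in $\Gamma(z)$ is.

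(ii) Choose $j$ uniformly from $\{1,\dots,\Lambda\}$. Put each vertex of $A$ in $A'$ independently with probability $p=2^{-j}$. If $z$ has $d$ neighbors in $A$, then $1/2\le dp<1$ for one value of $j$. For this value, $z$ has exactly one neighbor in $A'$ with probability $dp(1-p)^{d-1}\ge1/(2e)$.

(iii) Order $U$, and give its vertices independent integer radii $\rho_r$ with $\Pr(\rho_r\ge j)=2^{-j}$ for $j\ge0$. Let $d$ denote distance in $G_U$. The *center* of $z$ is the first $r$ with $\rho_r\ge d(r,z)$. Call $z$ *interior* if this inequality is strict. By the memoryless property, this has probability $1/2$. Adjacent interior vertices have the same center, since the center of each reaches the other.

Keep an interior vertex if its distance from its center is at most $2\Lambda$ and has a parity chosen at random in advance. Some radius exceeds $2\Lambda$ with probability at most $1/8$, so each vertex is kept with probability at least $3/16$. Adjacent kept vertices have the same center and the same distance from it. Now apply Proposition 2.1(iii) and (ii).

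¹ Part (ii) is the isolation device of Valiant and Vazirani [15], and part (iii) uses the decomposition of Linial and Saks [11]. The proof of Proposition 2.1(iv) is the usual method of sampling and alteration.

## 3. Stars and odd paths

Two vertex sets *touch* if they intersect or an edge joins them.

A *tail system* on $U$ assigns to each $z\in U$ an induced path $t(z)$ outside $U$, with a distinguished end called its *apex*. We require that the apex is the only neighbor of $z$ in $t(z)$, and that $z$ has no neighbor in any tail different from $t(z)$. A tail may be a single vertex.

Vertices with the same tail form a *class* of the system. A class lies in the neighborhood of its apex, so it has $\mu\le1$. A tail system on $U$ restricts to one on each subset of $U$.

Tail systems $t_1,\dots,t_k$ on $U$ are *separated* if tails from different systems never touch. They are *nested* if the following hold whenever $i<j$:

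- each class of $t_j$ lies in a class of $t_i$;
- $t_i(z)$ touches $t_j(z')$ only if $z$ and $z'$ are in the same class of $t_i$.

**Proposition 3.1.** *For every $k$ there are $m$ and $c$ with the following property. Let $U_0\supseteq U_1\supseteq\dots\supseteq U_m$. For $1\le i\le m$, let $t_i$ be a tail system on $U_i$ whose tails lie in $U_{i-1}$ and have at most $2\Lambda$ vertices. Then some $k$ of these systems are separated or nested on a set $T\subseteq U_m$ with $\mu(T)\ge\mu(U_m)/\Lambda^c$.*

**Proof.** Let $i<j$. The tail $t_j(z')$ lies in $U_i$, so it touches $t_i(z)$ exactly when it meets the class of $z$ in $t_i$. Thus the tails $t_j(z')$ with $j>i$ together touch at most $2m\Lambda$ tails of $t_i$. Applying Proposition 2.2(i) once for each $i$, we obtain a subset of $U_m$ on which

$$i<j\ \text{ and }\ t_i(z)\text{ touches }t_j(z')\quad\Longrightarrow\quad t_i(z)=t_i(z').\tag{2}$$

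Partition this subset according to the set of pairs $i<j$ for which $t_i(z)$ touches $t_j(z)$. Let $T$ be a part with largest $\mu$. If $m$ is large enough, Ramsey's theorem gives $k$ indices among which either no pair touches or every pair does.

In the first case (2) shows that the systems are separated. In the second, $t_j(z)=t_j(z')$ implies that $t_i(z)$ touches $t_j(z')$, and hence that $t_i(z)=t_i(z')$. The systems are then nested.

**Proposition 3.2.** *Suppose $U$ has $q\ge1$ partitions. There is $U'\subseteq U$ with $\mu(U')\ge\mu(U)/(12\cdot4^q\Lambda)$ such that either*

(i) *each edge of $G_{U'}$ lies within a class of one of the partitions, or*

(ii) *$U'$ has a tail system whose tails are single vertices of $U$, none of which shares a class of any of the $q$ partitions with a vertex of $U'$.*

**Proof.** Call an edge of $G_U$ *transversal* if its ends share no class. If the vertices on no transversal edge have $\mu\ge\mu(U)/2$, they satisfy (i). Otherwise the remaining vertices have $\mu\ge\mu(U)/2$.

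In that case color each class of each partition red or blue at random. Call a vertex red if all its classes are red, and blue if all are blue. A vertex on a transversal edge is red and has a blue neighbor with probability at least $4^{-q}$. Apply Proposition 2.1(iii), and then Proposition 2.2(ii) with $A$ the set of blue vertices.

The branch vertices of our subdivisions will come from

**Proposition 3.3.** *For every $d\ge2$ there is $c$ with the following property. Suppose $U$ is partitioned into* rows*, each with $\mu\le1$, and $\mu(U)>\Lambda^c$. Then $G_U$ contains either*

(a) *a vertex with $d$ pairwise nonadjacent neighbors, the $d+1$ vertices lying in distinct rows, or*

(b) *an induced matching $z_1w_1,\dots,z_dw_d$ with $z_1,\dots,z_d$ in one row and $w_1,\dots,w_d$ in $d$ distinct other rows.*

**Proof.** Assume (a) fails. We pass to subsets a number of times bounded in terms of $d$, and each time $\mu$ falls by at most a fixed power of $\Lambda$. Hence, for $c$ large, $\mu$ always exceeds any required constant.

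At stage $q$ we have a set $W\subseteq U$ and, for each $1\le a\le q$, nested systems $t_{a1},\dots,t_{ad}$ on $W$ whose tails are single vertices of $U$. These satisfy two conditions:

- tails of different systems lie in different rows, and none of these rows meets $W$;
- $t_{ab}(z)$ and $t_{a'b'}(z')$ are nonadjacent when $a\ne a'$.

We give $W$ the partition into rows and the partitions into classes of $t_{11},\dots,t_{q1}$. At stage 0 we have $W=U$.

Apply Proposition 3.2 repeatedly with these $q+1$ partitions, each time to the subset just obtained. Suppose outcome (ii) occurs $m$ times in succession, where $m$ is given by Proposition 3.1 for $k=d$. That proposition yields $d$ new systems on a subset $T$.

Tails from different rounds lie in different rows, and these rows miss $T$. If the new systems were separated, any vertex of $T$ and its $d$ new tails would give (a). So they are nested. A new tail is nonadjacent to $t_{ab}(z)$ for $z\in T$, because it lies in $W$ but outside the class of $z$ in $t_{a1}$. We have therefore reached stage $q+1$.

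Stage $d$ cannot be reached, since $z,t_{11}(z),\dots,t_{d1}(z)$ would give (a). Thus outcome (i) occurs at some stage $q<d$. By Proposition 2.1(iv), some class $X$ contains a packing $P$ of more than $d^d$ vertices, all in different cells.

If $P$ met $d$ rows, then $X$ would be a class of some $t_{a1}$, and its tail would be the center of a star as in (a). So one row contains more than $d^{d-1}\ge d^q$ vertices of $P$. Since they lie in different cells, some $t_{a1}$ has $d$ of them, say $z_1,\dots,z_d$, in different classes. Put $w_b=t_{ab}(z_b)$. Because the systems are nested, this gives (b).

Control of parity will come from

**Proposition 3.4.** *Suppose $U$ is partitioned into* rows *and also into* columns*, each with $\mu\le1$, and $\mu(U)>16$. Then $G_U$ has an induced path of length $1$, $3$ or $5$ whose first vertex shares its column with no other vertex of the path, and whose last vertex shares its row with no other vertex of the path.*

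**Proof.** Assume there is no such path. This assumption is symmetric in rows and columns, since paths can be reversed. It implies that every edge lies within a row or a column.

A *row edge* joins vertices in the same row and different columns, and its ends are *row neighbors*. Column edges and column neighbors are defined similarly.

Repeatedly delete a vertex whose remaining row neighbors lie in at most one column, or whose remaining column neighbors lie in at most one row. Let $D$ be the set deleted for the first reason. Apply Proposition 2.2(i) to the columns of $D$, with $g=1$, letting $\Gamma(z)$ record the column of the row neighbors of $z$ at its deletion. The resulting subset has no row edge, so each of its components lies in a column. Hence $\mu(D)\le4$.

The same bound holds for the other deleted vertices. Thus the remaining set $W$ has $\mu(W)>8$. From now on we work in $G_W$, where every vertex has row neighbors in at least two columns and column neighbors in at least two rows. Let $R(v)$ and $C(v)$ be the components containing $v$ in the graphs of row edges and of column edges, respectively.

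*Step 1. Row neighbors $u,u'$ of a vertex $v$ that lie in different columns are adjacent.* Otherwise let $w$ be a column neighbor of $u'$. Then $u,v,u',w$ is a forbidden path.

*Step 2. Vertices of the same $R(v)$ that lie in different columns are adjacent.* Otherwise let $v_0,\dots,v_k$ be a shortest path of row edges whose ends violate this. Step 1 gives $k\ge3$. By minimality, $v_0,v_2$ share a column and $v_1,v_3$ share a column. Hence $v_0,v_3$ are in different columns, and $k=3$.

Choose a row neighbor $y$ of $v_1$ outside the column of $v_0$. Step 1 at $v_1$ makes $y$ adjacent to $v_0$ and $v_2$. Step 1 at $v_2$ makes $y$ adjacent to $v_3$. Step 1 at $y$ then makes $v_0$ adjacent to $v_3$, a contradiction.

*Step 3. Adjacent vertices $v,v'$ have $R(v)=R(v')$ or $C(v)=C(v')$.* Otherwise they share both a row and a column. Let $u$ be a row neighbor of $v$ and $w$ a column neighbor of $v'$. Then $u,v,v',w$ is a forbidden path.

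*Step 4. If $R(u)=R(u')$ and $C(u)\ne C(u')$, then $u,u'$ are adjacent.* Otherwise, by Step 2, they share a column and have a common row neighbor $v$. Choose column neighbors $w$ of $u$ and $w'$ of $u'$ in different rows. Choose a row neighbor $y$ of $w$ outside the column of $v$. Since $C(u)\ne C(u')$, none of $wu'$, $w'u$, $ww'$ is an edge. Hence $y,w,u,v,u',w'$ is a forbidden path.

Now partition $W$ into the sets $R(v)$, and also into the sets $C(v)$. Step 3, Step 4 and its symmetric form show that Proposition 2.1(iv) applies with $q=2$ and $K=1$. This gives $\mu(W)\le8$, a contradiction.

## 4. Subdivisions in $G$

A tail system is *rooted* if all its tails have at least two vertices and have the same end opposite the apex. This end is the *root*. Each rooted system will supply one connecting path of the subdivision.²

**Proposition 4.1.** *For every $k$ there is $c$ such that, if $\mu(V)>\Lambda^c$, then some set $T$ with $\mu(T)\ge\mu(V)/\Lambda^c$ has $k$ rooted tail systems that are separated or nested.*

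**Proof.** Let $U_0=V$. Given $U_{i-1}$, apply Proposition 2.2(iii) to obtain $r$, $s$ and $U'$. For $c$ large we have $\mu(U')>1$, so $s\ge2$.

Apply Proposition 2.2(ii) to $U'$, with $A$ the set of vertices at distance $s-1$ from $r$ in $G_{U_{i-1}}$. Call the resulting sets $U_i$ and $A'$. For each vertex of $A'$ fix a shortest path to it from $r$ in $G_{U_{i-1}}$. Let $t_i(z)$ be the path to the unique neighbor of $z$ in $A'$. This is a rooted tail system on $U_i$. After $m$ rounds, apply Proposition 3.1.

Fix such a set $T$ and systems $t_1,\dots,t_k$. In both the separated and the nested case,

$$t_i(z)\text{ and }t_j(z')\text{ do not touch if }i\ne j\text{ and }z,z'\text{ share no class.}\tag{3}$$

A *joint* for $d\ge3$ of the systems consists of a set $Z\subseteq T$ and one tail from each of these systems, each the tail of a vertex of $Z$. We require that $Z$ and the tails together induce a subdivision of $K_{1,d}$ whose leaves are the roots, and that no two of the tails touch.

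A *link* for two systems is defined in the same way, except that $Z$ and the two tails induce a path between the roots.

**Proposition 4.2.** *For every $d\ge3$ there is $c$ such that any $U\subseteq T$ with $\mu(U)>\Lambda^c$ has the following properties.*

(i) *Any $d$ of the systems have a joint with $Z\subseteq U$ and $|Z|\le2d$.*

(ii) *For any $i<j$, the systems $t_i,t_j$ have two links that use the same tail of $t_j$. Their sets $Z,Z'\subseteq U$ have at most seven vertices each, and $|Z|-|Z'|$ is odd.*

**Proof.** Suppose first that the systems are separated. A single vertex with its $d$ tails is a joint. For (ii), take the classes of $t_i$ as rows and those of $t_j$ as columns. Let $u_0,\dots,u_s$ be the path given by Proposition 3.4. One link is $\{u_0\}$ with $t_i(u_0)$ and $t_j(u_0)$. The other is the whole path with $t_i(u_s)$ and $t_j(u_0)$.

Now suppose the systems are nested. Among the systems under consideration, take the classes of the one with least index as rows. A tail of $z$ in any of these systems then has no neighbor in $T$ outside the row of $z$. Tails from different systems do not touch when they belong to vertices in different rows.

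For (i), let the indices be $i_1<\dots<i_d$ and apply Proposition 3.3. In case (a), attach to the $b$th leaf its tail in $t_{i_b}$. In case (b), use the edges $z_bw_b$ and the tails $t_{i_b}(w_b)$ for $2\le b\le d$, together with $t_{i_1}(z_2)$. The apex of this last tail is the center of the joint.

For (ii), apply Proposition 3.2 to the partition into rows. Outcome (i) would give $\mu(U')\le1$. So we obtain $U'$ with $\mu(U')>16$ and a system of single-vertex tails lying in rows that miss $U'$. Take the classes of this system as columns. Let $u_0,\dots,u_s$ be the path in $U'$ given by Proposition 3.4, and let $y$ be the single-vertex tail of $u_0$. One link is $\{y,u_0\}$ with $t_i(u_0)$ and $t_j(y)$. The other is $\{y,u_0,\dots,u_s\}$ with $t_i(u_s)$ and $t_j(y)$.

**Theorem 4.3.** *For every pattern there is $c$ such that every graph $G$ on $n\ge4$ vertices that omits the pattern satisfies $\mathcal N_G\subseteq(\log n)^c\mathcal B_G$.*

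**Proof.** We may assume $\ell\ge2$ and $H=K_{d+1}$ with $d\ge3$, since unwanted branch vertices and paths can be deleted afterwards. It suffices to show that $G$ contains the pattern when $\mu(V)$ exceeds a sufficiently large power of $\Lambda$.

Apply Proposition 4.1 with $k=(\ell+1)|E(H)|$. Give each edge $uv$ of $H$ its own systems, with indices $i_0<\dots<i_\ell$. Assign $i_0$ to $u$ and $i_\ell$ to $v$.

We choose joints and links one at a time from a set $U$, initially $T$, using Proposition 4.2. After choosing one with set $Z$, we remove from $U$ the closed neighborhoods of the vertices of $Z$ and their classes in all $k$ systems. This lowers $\mu(U)$ by at most $(k+1)|Z|$.

First choose, for each vertex of $H$, a joint for its $d$ systems. Then, for each edge of $H$, choose links for the pairs $(i_0,i_1),\dots,(i_{\ell-1},i_\ell)$ in this order.

In the end each system supplies exactly two tails. They have a common root and distinct apexes. We replace them by an induced path between the two apexes within their union, and call this path the *connector* of the system.

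By (3) and the definitions of joints and links, different connectors do not touch. By the removals, different sets $Z$ do not touch. A connector has neighbors in the sets $Z$ only at its ends, and these are the neighbors prescribed by its two joints or links. Hence the sets $Z$ and the connectors induce a subdivision of $H$. Each of its paths contains $\ell+1$ connectors, so it has length at least $\ell$.

It remains to arrange the parities. Consider the last link on an edge, and write $i=i_{\ell-1}$ and $j=i_\ell$. One tail of $t_i$ has already been chosen. For each possible second tail $t_i(z)$, $z\in U$, fix a connector. At the cost of halving $\mu(U)$, restrict $U$ so that all these connectors have the same parity.

The two links of Proposition 4.2(ii) use the same tail of $t_j$, so we can use the same connector of $t_j$ for both. They therefore give paths of opposite parities, and we take the one required.

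The number of choices depends only on the pattern. Thus $\mu(U)$ remains large enough for Proposition 4.2 throughout.

The factor cannot be made $o(\log n)$ for all patterns. This is shown by circle graphs, whose logarithmic gaps go back to Kostochka [10].

**Example 4.4.** Let the vertices be the pairs $(a,b)$ of integers with $0\le a<b\le N$. Join $(a,b)$ to $(a',b')$ when $a<a'<b<b'$. This is the crossing graph of the chords of a convex polygon. It therefore has no induced subdivision of $K_5$ in which every edge is subdivided [14]. Its neighborhoods are permutation graphs, so $\mathcal N_G=\mathcal Q_G$.

Every member of a clique of size $m$ has $b-a\ge m$. Hence $x_{(a,b)}=1/(b-a)$ defines a point of $\mathcal N_G$. Its coordinates sum to at least $N(\ln N-1)$, whereas a packing has at most $2N-1$ members. The gap is thus $\Omega(\log n)$.

² Breadth-first levels, several covers of one set, and changes of parity by a short detour are familiar tools in the study of odd holes [1, 2]. Here sampling makes each vertex adjacent to a single apex, and Propositions 3.3 and 3.4 take the place of induction on the clique number.

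## 5. Facets of $\mathcal B_G$

We now relate patterns to facets. The construction uses the familiar operations of splitting vertices and subdividing edges; see [16].

**Proposition 5.1.** *For every graph $F$ there is a pattern, in which $\ell$ may be chosen freely, such that $\mathcal B_F$ is affinely isomorphic to a face of $\mathcal B_G$ whenever $G$ contains the pattern.*

*Given also a packing $D$ of $F$ and a facet of $\mathcal B_F$, the pattern can be chosen so that the coefficients of this facet on $D$ occur, up to a common positive factor, among the coefficients of a facet of $\mathcal B_G$.*

**Proof.** Take $H=F$, with all edges odd. In an induced subdivision of $H$, declare one end edge of each path *free*. If the path has an end in $D$, use the edge at that end. Deleting the free edges leaves one tree for each vertex of $F$, and the trees belonging to $D$ are single vertices.

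Consider the face of $\mathcal B_G$ on which $x$ vanishes outside the subdivision and $x_u+x_w=1$ on every tree edge $uw$. On the tree belonging to $v$, all coordinates are determined by $x_v$. Since the paths are odd, the free edges impose exactly the edge constraints of $F$. The face is therefore a copy of $\mathcal B_F$.

Each facet of this face is cut out by a facet of $\mathcal B_G$. Substituting the equations of the face into the latter gives a positive multiple of the former. The substitution leaves the coefficients on $D$ unchanged.

Combining this with Theorem 4.3 gives

**Corollary 5.2.** *Let $\mathcal G$ be a class of graphs closed under induced subgraphs. Then at least one of the following holds.*

(i) *For every graph $F$, some $G\in\mathcal G$ has a face of $\mathcal B_G$ affinely isomorphic to $\mathcal B_F$.*

(ii) *There is $c$ such that* (1) *holds for all $G\in\mathcal G$ with $n\ge4$.*

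To apply Proposition 5.1 we need facets with very unequal coefficients.

**Example 5.3.** Let $C$ be a chordless cycle of length $2k+3$, where $k\ge1$, and let $e,e'$ be consecutive vertices of $C$. Add a path $u,s,s',u'$, and join $u$ and $u'$ to all vertices of $C$ except $e,e'$. Call this graph $F_k$. The inequality

$$\sum_{v\in C}x_v+k(x_u+x_s+x_{s'}+x_{u'})\le2k+1\tag{4}$$

is valid, since a packing containing $u$ or $u'$ has at most one vertex in $C$.

It is tight for each maximum packing of $C$ together with $s$ or with $s'$. It is also tight for $\{e,u,u'\}$, $\{e,u,s'\}$ and $\{e,u',s\}$. A linear function constant on these packings has one coefficient $\beta$ on $C$ and one coefficient $\gamma$ on the path, and $(k+1)\beta+\gamma=\beta+2\gamma$. Thus $\gamma=k\beta$, and (4) is a facet. On the packing $D=\{e,s\}$ its coefficients have ratio $k$.

In what follows, nontrivial facets are written with relatively prime integer coefficients.

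**Theorem 5.4.** *For every positive integer $\Delta$ there is $c$ with the following property. Suppose all facets of $\mathcal B_G$ have coefficients at most $\Delta$. Then every $x\ge0$ satisfying the facets with right-hand side at most $\Delta$ lies in $(\log n)^c\mathcal B_G$.*

**Proof.** By Proposition 5.1 applied to (4) with $k=\Delta+1$, the graph $G$ omits a fixed pattern. By Theorem 4.3, it suffices to show that $x\in\mathcal N_G$.

In a nontrivial facet due to $G_{N[v]}$, the coefficient of $v$ equals the right-hand side; otherwise no tight packing would contain $v$. Lifting [12, Theorem 3.1] extends this inequality to a facet of $\mathcal B_G$ with the same property. That facet has right-hand side at most $\Delta$, so $x$ satisfies it. Hence $x|_{N[v]}\in\mathcal B_G$ for every $v$.

For $\Delta=1$ the facets in question are the clique constraints. The proof then also shows that $\mathcal N_G=\mathcal Q_G$, so all neighborhoods are perfect. We obtain an approximate perfect graph theorem.

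**Corollary 5.5.** *There is an absolute constant $c$ such that every rank-perfect graph on $n\ge4$ vertices satisfies*

$$\mathcal Q_G\subseteq(\log n)^c\mathcal B_G,\qquad \alpha\omega\ge\frac n{(\log n)^c},\qquad \chi\le\omega(\log n)^c.$$

**Proof.** The inclusion is Theorem 5.4. Apply it to the vector equal to $1/\omega$ on a set $U$ and zero elsewhere. This shows that $U$ contains a packing with at least $|U|/(\omega(\log n)^c)$ vertices. Taking $U=V$ gives the second assertion. Removing such packings repeatedly gives the third, after increasing $c$.

The corollary fails as soon as the coefficient 2 is permitted.

**Example 5.6.** Let $G$ be the complement of a triangle-free graph, chosen with $\omega(G)=O(\sqrt{n\log n})$ [8]. The vectors $a\ge0$ for which $ax\le1$ is valid are those with $a_v\le1$ for all $v$ and $a_u+a_v\le1$ for all nonadjacent $u\ne v$. The extreme points of this system are half-integral [12, Proposition 2.1]. Thus all facets of $\mathcal B_G$ have coefficients at most 2. Yet the imperfection ratio is at least $n/(2\omega)=\Omega(\sqrt{n/\log n})$.

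Nemhauser and Trotter asked whether all facets can be obtained by lifting from two sources. These are the rank facets and certain facets of graphs with exactly as many maximal packings as vertices [12, Propositions 3.3 and 3.4]. Lifting can create arbitrarily large coefficients, so Theorem 5.4 does not cover this situation. Nevertheless we have

**Corollary 5.7.** *There is an absolute constant $c$ with the following property. If, for every induced subgraph of $G$, all nontrivial facets can be obtained by lifting from these two sources, then* (1) *holds.*

**Proof.** We show that $G$ omits the pattern of Proposition 5.1 for $F_2$, with $\ell$ large. Otherwise, the induced subdivision $G'$ has a facet with two different positive coefficients. Let $S$ be its support. The same inequality is a facet for $G_S$, and it is not a rank facet.

The support of a facet is connected and has no clique cutset [3]. Hence a support with at least three vertices has minimum degree at least two. It follows that $G_S$ is a union of whole paths of the subdivision.

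Let $p\ge\ell$ be the greatest length of these paths. Then $|S|\le p\,|E(F_2)|$. Also $G_S$ has an induced matching with $\lfloor p/3\rfloor$ edges, and hence at least $2^{\lfloor p/3\rfloor}$ maximal packings. For large $\ell$ this exceeds $|S|$, which rules out the second source.

Finally, suppose the facet is lifted from a proper subgraph of $G_S$, and let $v$ be the last vertex lifted. Then $S\setminus\{v\}$ is the support of a facet. But $v$ has a neighbor in $S$ whose degree in $G'$ is two. That neighbor has degree one in $G_{S\setminus\{v\}}$, a contradiction.

The proof of Theorem 4.3 is also a rounding procedure.

**Theorem 5.8.** *Fix a pattern. There are a constant $c$ and a randomized polynomial algorithm with the following property. Given nonnegative rational weights on a graph that omits the pattern and has perfect neighborhoods, the algorithm returns a packing of expected weight at least $(\log n)^{-c}$ times the optimum. In particular, this applies to all rank-perfect graphs, with $c$ absolute.*

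**Proof.** By optimizing over the theta body [7], we can find in polynomial time a rational $x\in\mathcal Q_G=\mathcal N_G$ of weight at least half the optimum.

Call $U$ *$t$-roundable* if we can draw, in polynomial time, a packing in $U$ that contains each $v\in U$ with probability at least $x_v/t$. For a subset $U$ of a neighborhood, the perfect graph algorithms of [7] compute $\mu(U)$ and express $x|_U/\mu(U)$ as a convex combination of packings. Each rule of Proposition 2.1 has a corresponding rule for roundability:

- for a union, choose one part with probability proportional to its bound;
- for components, round each and take the union;
- for a random subset, draw the subset and round it;
- for part (iv), follow the sampling in its proof.

Now run the argument of Sections 2–4, using these rules wherever it chose a part, component or outcome with large $\mu$. Joints, links and the configurations of Section 3 are specified by boundedly many vertices, so they can be sought exhaustively.

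Since $G$ omits the pattern, on every branch the assembly in Theorem 4.3 eventually fails to find the required joint or pair of links. The proofs of Propositions 3.3, 3.4 and 4.2 then round the remaining set within a fixed power of $\Lambda$. The vertices removed earlier lie in boundedly many neighborhoods.

The recursion has depth bounded in terms of the pattern, and each call makes polynomially many further calls. Hence $V$ is $\Lambda^c$-roundable for some $c$. Increasing $c$ absorbs the remaining constants.

The exponents obtained here are large, since they pass through Ramsey's theorem. Example 4.4 shows that Theorem 4.3 needs at least a logarithmic factor, but we have no such example for Corollary 5.5. Whether the imperfection ratio of rank-perfect graphs is bounded by an absolute constant is not settled here.
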